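# Exact recovery away from the outliers in nonlinear $L^1$ data fitting for elliptic parameter identification

Claude

*Autonomous unpublished manuscript*

Tikhonov regularization with $L^1$ data fitting is analyzed for identifying a box-constrained zeroth-order coefficient in a semilinear elliptic equation in dimension $d\le3$, with the true coefficient strictly inside the box. The reconstruction error is shown to be local. For distributed data, a source condition and a small regularization parameter, the reconstruction *equals* the true coefficient outside a set whose measure is at most a constant times that of the corrupted set, however large the outliers are. If each of $N$ quasi-uniform measurements is corrupted independently with probability $r<1$ and a symmetric random sign, an a priori parameter choice gives the $L^2$ rate $((1-r)^2N)^{-s/d}$ for smoothness $0<s\le2$. For the inverse potential problem with a positive source, these results hold for every stationary point, and the rate is minimax optimal when the source is constant and $r$ is bounded away from zero. Consequences for uniqueness, outlier detection and the balancing principle are derived, as is an $L^2$ estimate for general finitely smoothing operators.

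## 1. Introduction

Consider the problem

$$(\mathcal P)\qquad \min_{u\in U}\Big\{\mathcal J_\alpha(u)\equiv\|S(u)-y^\delta\|_{L^1(m)}+\frac\alpha2\|u-u_0\|_{L^2}^2\Big\},$$

where $U=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ with constants $u_a<u_b$, $u_0\in L^\infty(\Omega)$, and $y=S(u)$ solves

$$-\Delta y+g(x,y)+b(x,y)u=0\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^d$, $d\le3$, is a box or a bounded smooth domain. The data are $y^\delta=y^\dagger+\xi$ with $y^\dagger=S(u^\dagger)$ and $\xi\in L^1(m)$. The finite measure $m$ on $\overline\Omega$ describes the observation. It is the Lebesgue measure for *distributed data* and a weighted sum of Dirac measures for *point data*. The model problem is the identification of the potential in

$$-\Delta y+uy=f,\qquad 0<f_0\le f\le f_1,\quad u_a>0. \tag{1.2}$$

Clason and Jin [7, 8] studied nonlinear $L^1$ fitting. They proved the rate $\delta^{1/2}$ in the noise level $\delta=\|\xi\|_{L^1}$, and exact recovery from exact data. Their experiments for (1.2) show much more. With 60% of the data corrupted and $\delta\approx0.3$, the error is about $3\cdot10^{-3}$. Refining the mesh reduces the error although $\delta$ does not decrease. The dual variable marks the outliers, and the heuristic balancing principle of [9] selects a nearly optimal parameter. On the other hand, [7] obtains local uniqueness only for a smoothed problem and under a second-order condition.

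The closest theory is that of Hohage and Werner [13], extended to exponentially ill-posed problems in [14]. For noise supported on a small set $P$, it bounds the $L^2$ error of global minimizers, in the present setting by $C|P|^{2/d+1/2}/\alpha$. This bound does not locate the error, and it does not tend to zero when a fixed fraction of the data is corrupted. Exact recovery in this theory requires exact data or noise on a null set [4, 13]. It is also known that $L^1$ fitting reproduces some data entries in finite dimensions [18], and that $L^1$-TV denoising can preserve or remove entire shapes [6]. A majority of random outliers can be tolerated in finite-dimensional linear models [10, 20], and the effective sample size $(1-r)^2N$ appears in [10]. Nonparametric regression under Huber contamination is treated by local medians in [11].

We prove a local error estimate for $(\mathcal P)$, Theorem 2.3. It holds for global minimizers, and for all stationary points if $g$ and $b$ are affine in $y$, as in (1.2). Under the standing assumptions (A1) and (A2) below, it has the following consequences.

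1. **Exact recovery survives the noise.** For distributed data, the source condition of [7] and small $\alpha$,
$$|\{u\ne u^\dagger\}|\le C\,|\{y^\delta\neq y^\dagger\}|.$$
The outliers may have any location and size (Theorem 3.1).

2. **Any fraction $r<1$ of randomly signed outliers only replaces $N$ by $(1-r)^2N$.** For smoothness $s\le2$ and an a priori choice of $\alpha$, the $L^2$ error is of order $((1-r)^2N)^{-s/d}$ (Theorem 4.2). For fixed $r$ this is the rate of $N$ exact point values. For (1.2) with constant $f$ and $r\ge r_0>0$, no method does better over this noise class (Theorem 4.3).

3. **Uniqueness, outlier detection and parameter choice.** Assume the source condition, fix $r$ and a small $\alpha$, and let $N\to\infty$. With probability tending to one, the model problem with distributed data has exactly one stationary point, and the residual identifies all Gaussian outliers. The balancing iteration attains the rate $N^{-2/d}$ if its weight and starting value are small enough (Theorem 4.4 and Corollary 4.5).

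The proof draws on two known ideas. An $L^1$ term forces compact support; see [5] for second-order equations and Bernis [3] for energy methods at higher order. An estimate can be propagated from large to small scales, down to a random minimal radius, as in homogenization [1, 2]. Here the second idea is used to obtain the first effect in the presence of rough noise, nonlinearity and constraints. No logarithm appears in the $L^2$ rate because the local scales are averaged rather than maximized, as for exact random samples in [15].

*Remark 1.1.* The state equation is not discretized, and the thresholds for $\alpha$ are not explicit. Locality uses the fact that (1.1) can be solved pointwise for $u$. For general finitely smoothing operators we prove only an $L^2$ estimate (Theorem 4.6).

Section 2 proves the local estimate. Section 3 treats exact recovery and uniqueness, and Section 4 treats random noise. Two appendices verify the assumptions for the model problem and collect standard elliptic estimates.

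## 2. Localization of the error

After rescaling, we may assume $\operatorname{diam}\Omega<1$. We write $\Omega_R(x)=\overline\Omega\cap B_R(x)$ with open balls $B_R(x)$, so that $\Omega_1(x)=\overline\Omega$. Let $Y=\{\psi\in H^2(\Omega):\partial_n\psi=0\}$ and

$$\|\psi\|_{[R]}^2=R^{-d}\big(\|\psi\|_{L^2}^2+R^4\|\Delta\psi\|_{L^2}^2\big).$$

Norms and integrals refer to the Lebesgue measure unless $m$ is indicated. The constants $c,C>0$ depend on $\Omega$, $U$, $\|u_0\|_{L^\infty}$ and the bounds in the assumptions. Unless stated otherwise, they do not depend on $\alpha$, on $m$, on the noise, or on the parameter $\kappa$ below.

### 2.1. Optimality system

We assume throughout:

**(A1)** The functions $g,b$ are measurable in $x$ and $C^2$ in $y$. They and their first two $y$-derivatives are bounded for bounded $y$. There is a compact interval $I$ such that (1.1) has a solution $y\in Y$ with values in $I$ for every $u\in U$, and
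$$|b|\ge b_0>0,\qquad g_y+tb_y\ge\lambda_0>0\qquad\text{on }\Omega\times I\text{ for all }t\in[u_a,u_b].$$

**(A2)** $u_a+\gamma\le u^\dagger\le u_b-\gamma$ for some $\gamma>0$.

The solution in (A1) is unique by monotonicity and defines $S(u)$. Set

$$\lambda=g_y(y)+ub_y(y),\qquad \lambda^\dagger=g_y(y^\dagger)+u^\dagger b_y(y^\dagger),\qquad z^\dagger=\frac{u^\dagger-u_0}{b(y^\dagger)}.$$

Where stated, we also assume smoothness of order $s\in(0,2]$:

**(A3)** For each $R\in(0,1]$ there is $z_R\in Y$ with $\|z^\dagger-z_R\|_{L^\infty}\le MR^s$ and $\|\Delta z_R\|_{L^\infty}\le MR^{s-2}$.

For $s=2$ this says that $z^\dagger\in Y$ and $w=\Delta z^\dagger-\lambda^\dagger z^\dagger\in L^\infty(\Omega)$. That is the source condition $u^\dagger-u_0=S'(u^\dagger)^*w$ of [7], with no smallness requirement on $w$.

Problem $(\mathcal P)$ has a minimizer by the direct method. Every local minimizer $u$ also solves the convex problem obtained by linearizing $S$ at $u$. The map $-\Delta+\lambda:Y\to L^2$ is an isomorphism, and $Y\subset C(\overline\Omega)$. Subdifferential calculus therefore gives $p\in L^\infty(m)$ and $z,\nu\in L^2(\Omega)$ such that

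$$(\mathrm{OS})\qquad\begin{cases}y=S(u),\qquad p\in\operatorname{sign}(y-y^\delta)\quad m\text{-a.e.},\\ \alpha\langle z,-\Delta\psi+\lambda\psi\rangle_{L^2}=\int p\psi\,dm\quad\text{for all }\psi\in Y,\\ b(y)z=u-u_0+\nu,\qquad \nu\,(u-t)\ge0\ \text{ a.e. for all }t\in[u_a,u_b],\end{cases}$$

where $\operatorname{sign}(0)=[-1,1]$. We call $u$ *stationary* if it satisfies (OS). A *reconstruction* is a global minimizer of $(\mathcal P)$ or, if $g$ and $b$ are affine in $y$, any stationary point. For a reconstruction we write

$$e=u-u^\dagger,\qquad v=y-y^\dagger,\qquad \mu=z-z^\dagger.$$

By (A1) and (OS),

$$|\Delta v|\le C(|e|+|v|)\le C,\qquad |b(y)\mu-e-\nu|\le C|v|. \tag{2.1}$$

### 2.2. The local estimate

A *sign pattern* of the noise is a Borel function $\zeta:\overline\Omega\to\{-1,0,1\}$ with $\zeta\xi=|\xi|$. For any sign pattern, $m$-almost everywhere,

$$pv\ge|v-\xi|-|\xi|\ge1_{\{\zeta=0\}}|v|-\zeta v. \tag{2.2}$$

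The right-hand side does not involve the size of the outliers. Define

$$D(\psi)=\int_{\{\zeta=0\}}|\psi|\,dm-\int\zeta\psi\,dm,\qquad \ell(\psi)=\langle z^\dagger,\Delta\psi-\lambda^\dagger\psi\rangle_{L^2}.$$

Fix $\kappa\in(0,1]$, which plays the role of the fraction of clean data. Let $\Lambda$ be the constant of Appendix B and $\mathcal R=\{\Lambda^{-k}:k\ge0\}$. The small constant $\omega>0$ below is chosen in Theorem 2.3.

**Definition 2.1.** For $R\in\mathcal R$, the ball $\Omega_R(x)$ is *good* if

$$D(\psi)+\alpha\ell(\psi)\ge\kappa\|\psi\|_{L^1}-\omega\kappa R^d\|\psi\|_{[R]}\quad\text{for all }\psi\in Y\text{ with }\operatorname{supp}\psi\subset\Omega_R(x). \tag{2.3}$$

Otherwise it is *bad*. The *noise scale* $\rho(x)$ is the largest $R\in\mathcal R$ for which $\Omega_R(x)$ is bad, with $\rho(x)=0$ if there is none.

Being bad is an open condition in $x$, so $\rho$ is measurable. It does not depend on the reconstruction. We measure the error by the density

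$$\mathcal E=e^2+|\nu|+\frac\kappa\alpha|v|.$$

**Lemma 2.2.** *There are $\alpha_0,\omega_0\in(0,1]$ with the following property. Let $\alpha\le\alpha_0\kappa$ and $\omega\le\omega_0$, and let $\Omega_1(x)$ and $\Omega_R(x)$ be good. Let $\varphi\in C^2(\overline\Omega)$ be nonnegative and supported in $\Omega_R(x)$, with $\partial_n\varphi=0$. Then every reconstruction satisfies*

$$\int\varphi\,\mathcal E\le C\omega\frac\kappa\alpha R^d\|\varphi v\|_{[R]}+C\int(|e|+|v|+|\nu|)\,|2\nabla\varphi\cdot\nabla v+v\Delta\varphi|, \tag{2.4}$$

*with $C$ independent of $\omega$.*

*Proof.* Taylor expansion of $g+ub$ at $y$ gives

$$\Delta v-\lambda v=b(y^\dagger)(e+\eta),\qquad|\eta|\le Cv^2.$$

We first show that $|\eta|\le\gamma/2$. In the affine case $\eta=0$. Otherwise $u$ is a global minimizer, and $\mathcal J_\alpha(u)\le\mathcal J_\alpha(u^\dagger)$ together with (2.2) gives $D(v)\le C\alpha$. Since $|\ell(v)|+\|v\|_{[1]}\le C$, inequality (2.3) with $R=1$ yields $\|v\|_{L^1}\le C(\alpha_0+\omega_0)$. By (B.1), $v$ is bounded in $C^{1/2}(\overline\Omega)$. Hence $\|v\|_{L^\infty}$ is as small as required if $\alpha_0$ and $\omega_0$ are small.

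Where $\nu\neq0$ a constraint is active, so by (A2) the error $e$ has the sign of $\nu$ and $|e|\ge\gamma$. Thus $\nu(e+\eta)\ge\gamma|\nu|/2$. Using (2.1) and $b(y^\dagger)/b(y)\ge c$, we obtain pointwise

$$G:=\mu(\Delta v-\lambda v)-z^\dagger(\lambda-\lambda^\dagger)v\ge c(e^2+|\nu|)-C_1|v|.$$

Testing the adjoint equation in (OS) with $\varphi v\in Y$ gives

$$\int\varphi G+\frac1\alpha\int p\varphi v\,dm+\ell(\varphi v)=-\int\mu\,(2\nabla\varphi\cdot\nabla v+v\Delta\varphi).$$

By (2.2) we have $\int p\varphi v\,dm\ge D(\varphi v)$, so (2.3) applies. Half of the resulting term $\frac\kappa\alpha\int\varphi|v|$ absorbs $C_1\int\varphi|v|$ if $\alpha_0\le1/(2C_1)$. Finally, $|\mu|\le C(|e|+|v|+|\nu|)$ by (2.1). □

**Theorem 2.3** (localization). *Assume (A1) and (A2). There are $\omega,C>0$ such that the following holds for $0<\alpha\le\alpha_0\kappa$ and every reconstruction. For all $x\in\overline\Omega$ and $R\in(0,1]$ with $R\ge\rho(x)$,*

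$$R^{-d/2}\|u-u^\dagger\|_{L^2(\Omega_R(x))}\le C\frac\kappa\alpha R^2,\qquad\|y-y^\dagger\|_{L^\infty(\Omega_{R/2}(x))}\le C\frac\kappa\alpha R^4. \tag{2.5}$$

*In particular, $y=y^\dagger$ on $\{\rho=0\}$, and $u=u^\dagger$ almost everywhere on this set. If the data are distributed and (A3) holds, then also*

$$\|u-u^\dagger\|_{L^\infty(\Omega_{R/2}(x))}\le C\big(R^2/\alpha+R^s\big). \tag{2.6}$$

*Proof.* If $\rho(x)=1$, the estimates hold because $e$ and $v$ are bounded and $\kappa/\alpha\ge1$. Let $\rho(x)<1$. By passing to the next larger scale, it suffices to treat $R\in\mathcal R$. We omit $x$ from the notation and set

$$A=\frac\kappa\alpha R^2,\qquad a=\min(A,1),\qquad E(R)=\frac1{AaR^d}\int_{\Omega_R}\mathcal E.$$

For $R=1$ we have $a=1$. Lemma 2.2 with $\varphi=1$ then gives $E(1)\le C_2\omega$.

Now suppose that $\Omega_R$ is good and $E=E(R)\le1$. Put

$$X^2=R^{-d}\int_{\Omega_R}(e^2+v^2),\qquad V=R^{-d-2}\int_{\Omega_R}|v|,\qquad W=\frac{|\nabla v|}R+\frac{|v|}{R^2}.$$

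Since $v^2\le C\frac\kappa\alpha|v|$, the definition of $E$ gives

$$X^2\le CEAa,\qquad R^{-d}\int_{\Omega_R}|\nu|\le EAa,\qquad V\le Ea. \tag{2.7}$$

Together with $X\le C$, the first bound implies $X\le Ca$. By (2.1), (B.2) and (B.3), for every $\theta\in(0,1]$,

$$\begin{aligned}R^{-d/2}\|W\|_{L^2(\Omega_{R/2})}+R^{-2}\|v\|_{L^\infty(\Omega_{R/2})}&\le\theta X+C_\theta V,\\ \|W\|_{L^\infty(\Omega_{R/2})}&\le\theta+C_\theta V.\end{aligned} \tag{2.8}$$

Apply Lemma 2.2 with the cutoff $\varphi$ of Appendix B. By (2.8) with $\theta=1$,

$$\|\varphi v\|_{[R]}\le CR^2(X+V)\le CR^2a.$$

So the first term on the right of (2.4) is at most $C\omega AaR^d$. Using (2.7), (2.8) and $a\le(Aa)^{1/2}$, the second term is at most

$$CR^d\big[X(\theta X+C_\theta V)+EAa(\theta+C_\theta V)\big]\le\big(C\theta E+C_\theta E^{3/2}\big)AaR^d.$$

Replacing $R$ by $R/\Lambda$ decreases $AaR^d$ by a factor of at most $\Lambda^{d+4}$. Since $\varphi=1$ on $\Omega_{R/\Lambda}$, we arrive at

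$$E(R/\Lambda)\le C_3\theta E(R)+C_\theta E(R)^{3/2}+C_3\omega, \tag{2.9}$$

where $C_3$ is independent of $\theta$ and $\omega$, and $C_\theta$ is independent of $\omega$.

Choose $\theta$ with $C_3\theta\le1/3$. Next choose $\varepsilon\le1$ with $C_\theta\varepsilon^{1/2}\le1/3$. Finally choose $\omega\le\omega_0$ with $\max(C_2,C_3)\,\omega\le\varepsilon/3$. Then $E(1)\le\varepsilon$, and by (2.9) the bound $E\le\varepsilon$ passes from each good scale to the next smaller one. Hence $E(R)\le\varepsilon$ for all $R\in\mathcal R$ with $R\ge\rho(x)$.

For these $R$ we have $X+V\le CA$, which together with (2.8) proves (2.5). On $\{\rho=0\}$ we let $R\to0$ and use Lebesgue's differentiation theorem.

For distributed data, $z\in Y$ solves $-\Delta z+\lambda z=p/\alpha$. The maximum principle gives

$$\|z\|_{L^\infty}+\|\Delta z\|_{L^\infty}\le C/\alpha. \tag{2.10}$$

By (2.1) and (2.7), $R^{-d}\int_{\Omega_R}|\mu|\le CA$. Applying (B.3) to $z-z_R$ therefore yields $|\mu|\le C(R^2/\alpha+R^s)$ on $\Omega_{R/2}$. Since $\nu e\ge0$, we have $|e|\le|e+\nu|\le C(|\mu|+|v|)$, and (2.6) follows. □

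The next lemma removes the term $\ell$ from (2.3), so that only the noise remains to be checked.

**Lemma 2.4.** *Under (A3) there is $\alpha_1\in(0,\alpha_0]$ such that $\alpha\le\alpha_1\kappa R^{2-s}$ implies*

$$\alpha|\ell(\psi)|\le\tfrac12\omega\kappa R^d\|\psi\|_{[R]}\quad\text{for all }\psi\in Y\text{ supported in }\Omega_R(x).$$

*Proof.* By Green's formula,

$$\ell(\psi)=\langle z^\dagger-z_R,\Delta\psi\rangle_{L^2}+\langle\Delta z_R-\lambda^\dagger z^\dagger,\psi\rangle_{L^2}.$$

The Cauchy–Schwarz inequality on $\Omega_R(x)$ gives $|\ell(\psi)|\le CR^{s-2+d}\|\psi\|_{[R]}$. □

## 3. Exact recovery and uniqueness

In this section the data are distributed and the noise is arbitrary.

**Theorem 3.1** (exact recovery). *Assume (A1)–(A3) with $s=2$, and let $0<\alpha\le\alpha_1$. There is $\theta_0>0$ with the following property. Let $P=\{y^\delta\neq y^\dagger\}$ and*

$$P^*=\{x\in\overline\Omega:|P\cap B_R(x)|>\theta_0R^d\text{ for some }R>0\}.$$

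*Then $|P^*|\le C|P|$, and every reconstruction satisfies*

$$u=u^\dagger,\qquad y=y^\dagger,\qquad p=-\alpha w\qquad\text{a.e. in }\Omega\setminus P^*.$$

*Moreover, $\|u-u^\dagger\|_{L^q}\le C\alpha^{-1}|P|^{2/d+1/q}$ for $1\le q\le\infty$.*

*Proof.* The bound on $|P^*|$ is the weak-type inequality for the Hardy–Littlewood maximal function of $1_P$. Take $\kappa=1$, and let $\zeta$ be the sign of $\xi$ on $P$ and zero elsewhere. For $x\notin P^*$ and $\psi$ supported in $\Omega_R(x)$, estimate (B.1) gives

$$D(\psi)\ge\|\psi\|_{L^1}-2|P\cap B_R(x)|\,\|\psi\|_{L^\infty}\ge\|\psi\|_{L^1}-C\theta_0R^d\|\psi\|_{[R]}.$$

Choose $\theta_0$ with $C\theta_0=\omega/2$. Then $\rho(x)=0$ by Lemma 2.4, and Theorem 2.3 gives the assertions on $u$ and $y$.

Almost everywhere outside $P^*$ we now have $\nu=0$, $\mu=0$ and $\lambda=\lambda^\dagger$. Since $\mu\in H^2(\Omega)$, its Laplacian vanishes almost everywhere on $\{\mu=0\}$. Hence $p=\alpha(-\Delta z^\dagger+\lambda^\dagger z^\dagger)=-\alpha w$ there.

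The same estimate for $D$ shows that every ball with $\theta_0R^d\ge|P|$ is good. So $\rho\le C|P|^{1/d}$, and (2.6) gives $\|e\|_{L^\infty}\le C|P|^{2/d}/\alpha$. The $L^q$ bound follows because $e$ vanishes outside $P^*$. □

For $q=2$ this is the rate of [13]. If $\alpha\|w\|_{L^\infty}<1$, the active set $\{|p|=1\}$ lies in $P^*$ up to a null set. This makes precise the observation in [7] that the dual variable indicates the noise.

*Remark 3.2.* The source condition is needed only locally. Suppose that (A3) holds with $s<2$, and that $|\ell(\psi)|\le M\|\psi\|_{L^1}$ whenever $\operatorname{supp}\psi$ avoids a closed set $\Gamma$. Lemma 2.4 applies to radii $R\ge R_\alpha=(\alpha/\alpha_1)^{1/(2-s)}$. For small $\alpha$, its conclusion also holds for all balls that avoid $\Gamma$. Hence $u=u^\dagger$ almost everywhere outside $P^*\cup\{\operatorname{dist}(\cdot,\Gamma)\le R_\alpha\}$. The example $u^\dagger=2-|x|$ on $[-1,1]$ from [7] is of this kind, with $s=1$ and $\Gamma=\{-1,0,1\}$.

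All reconstructions agree on $\{\rho=0\}$. This fact can replace a second-order condition.

**Proposition 3.3** (uniqueness). *Let $g$ and $b$ be affine in $y$, and let $\alpha\le\alpha_0\kappa$. There is $c_*>0$ such that, if $\{\rho=0\}$ meets every $\Omega_\tau(x)$ with $\tau=c_*\alpha^2$, then $(\mathcal P)$ has exactly one stationary point. Under the assumptions of Theorem 3.1, this is the case whenever $|P|\le c\alpha^{2d}$.*

*Proof.* Let $e,v,\mu,\nu$ now denote the differences of two solutions of (OS), indexed by $1$ and $2$. Subtract the two adjoint equations tested with $v$. Since $(p_1-p_2)v\ge0$, we get

$$\langle\mu,\Delta v-\lambda_1v\rangle_{L^2}\le\langle z_2,(\lambda_1-\lambda_2)v\rangle_{L^2}.$$

In the affine case,

$$\Delta v-\lambda_1v=b(y_2)e,\qquad\lambda_1-\lambda_2=b_ye,\qquad b(y_1)\mu=e+\nu-b_yz_2v.$$

With $\nu e\ge0$ and (2.10), this gives $\|e\|_{L^2}^2\le C\alpha^{-1}\|e\|_{L^2}\|v\|_{L^2}$.

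By Theorem 2.3, $v$ has a zero in every $\Omega_\tau(x)$. Thus

$$\|v\|_{L^\infty}\le C\tau^{1/2}\|v\|_{H^2}\le C\tau^{1/2}\|e\|_{L^2}.$$

For small $c_*$ the two estimates force $e=0$. The last assertion holds because then $|P^*|<|\Omega_\tau(x)|$ for all $x$. □

## 4. Convergence rates for random impulsive noise

We now allow the corrupted set to have almost full measure.

**(A4)** The set $\overline\Omega$ is partitioned into Borel cells $K_1,\dots,K_N$ with $\operatorname{diam}K_j\le h$ and $m(K_j)=|K_j|\ge ch^d$. The noise has a sign pattern that takes independent constant values $\zeta_j$ on the cells, with
$$\mathbb P(\zeta_j=1)=\mathbb P(\zeta_j=-1)=r/2,\qquad\mathbb P(\zeta_j=0)=1-r=:\kappa>0.$$

This covers distributed data as well as point data with $m=\sum_j|K_j|\delta_{x_j}$, $x_j\in K_j$. The magnitudes of the outliers are arbitrary. They may vanish, and they may depend on all the signs. The Gaussian outliers of [7] are a special case. We set

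$$H=\kappa^{-2/d}h\asymp\big((1-r)^2N\big)^{-1/d},\qquad\hat H=H|\log H|^{1/d},$$

and assume $H\le1/2$.

### 4.1. Upper and lower bounds

**Lemma 4.1.** *Let $R\ge h$, and let $\mathcal B$ be the unit ball of a Hilbert space of Borel functions on $\overline\Omega$ that vanish outside a fixed set of diameter at most $C_0R$. Suppose that all $\psi\in\mathcal B$ satisfy*

$$|\psi|\le C_0,\qquad\sum_j|K_j|\operatorname{osc}_{K_j}\psi\le C_0R^d(h/R)^{1/2}.$$

*Then for each $t>0$ there are $c,C>0$, depending also on $t$ and $C_0$, such that*

$$\mathbb P\Big(\sup_{\psi\in\mathcal B}\big(\kappa\|\psi\|_{L^1}-D(\psi)\big)>t\kappa R^d\Big)\le Ce^{-c(R/H)^d}.$$

*Proof.* All sums run over the cells meeting the fixed set, so $\sum|K_j|^2\le C(hR)^d$. The expression in the supremum equals

$$\kappa\big(\|\psi\|_{L^1}-\|\psi\|_{L^1(m)}\big)+\sum_j(\kappa-1_{\{\zeta_j=0\}})\int_{K_j}|\psi|\,dm+\sum_j\zeta_j\int_{K_j}\psi\,dm.$$

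The first term is at most $C_0\kappa R^d(h/R)^{1/2}$. The last is a sum of independent centered linear functionals of norm at most $C_0|K_j|$. By orthogonality, its expected supremum is at most $C(hR)^{d/2}$.

In the middle term, write $\int_{K_j}|\psi|\,dm=|K_j|\,\mathbb E|\psi(X_j)|$ with independent random points $X_j\in K_j$. Jensen's inequality, symmetrization and the contraction principle [16, Lem. 6.3, Thm. 4.12] bound its expected supremum by

$$C\,\mathbb E\sup_{\psi\in\mathcal B}\Big|\sum_j\epsilon_j|K_j|\psi(X_j)\Big|\le C(hR)^{d/2},$$

where the $\epsilon_j$ are independent random signs.

Since $(hR)^{d/2}=\kappa R^d(H/R)^{d/2}$, the full supremum has expectation at most $t\kappa R^d/2$ once $R/H$ is large. Changing one $\zeta_j$ changes it by at most $C|K_j|$. The bounded differences inequality [17] bounds the probability by

$$\exp\big(-c\kappa^2R^{2d}/(hR)^d\big)=\exp\big(-c(R/H)^d\big).$$

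For bounded $R/H$, the claim holds after enlarging $C$. □

**Theorem 4.2** (convergence rates). *Assume (A1)–(A4).*

*(i) There is a function $Z$ of the signs, with $\mathbb EZ^2\le CH^4$, such that every reconstruction with $0<\alpha\le\alpha_1\kappa H^{2-s}$ satisfies $\|u-u^\dagger\|_{L^2}\le C\kappa Z/\alpha$. In particular, $\alpha=\alpha_1\kappa H^{2-s}$ gives*

$$\big(\mathbb E\|u-u^\dagger\|_{L^2}^2\big)^{1/2}\le C\big((1-r)^2N\big)^{-s/d}.$$

*(ii) With probability at least $1-CH^2$, the following holds for all $0<\alpha\le\alpha_1\kappa\hat H^{2-s}$. The noise scale satisfies $\rho\le C\hat H$, and every reconstruction satisfies $\|y-y^\dagger\|_{L^\infty}\le C\kappa\hat H^4/\alpha$. For distributed data, also $\|u-u^\dagger\|_{L^\infty}\le C\hat H^2/\alpha$. For the largest such $\alpha$, this last bound is $C\hat H^s/\kappa$.*

*Proof.* For each $R\in\mathcal R$, cover $\overline\Omega$ by at most $CR^{-d}$ balls $\Omega_R(x_i)$. Call such a ball *marked* if

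$$\kappa\|\psi\|_{L^1}-D(\psi)>\tfrac12\omega\kappa R^d\|\psi\|_{[R]}$$

for some $\psi\in Y$ vanishing outside $\Omega_{2R}(x_i)$. Let $n_R$ be the number of marked balls. By (B.1) and Lemma 4.1, each ball is marked with probability at most $Ce^{-c(R/H)^d}$; for $R<h$ this is trivial. If $\alpha\le\alpha_1\kappa R^{2-s}$, then by Lemma 2.4 the ball $\Omega_R(x)$ is good for every $x$ in an unmarked ball.

(i) Suppose $\Omega_R(x_i)$ contains a point $x$ with $\rho(x)=R$. Then it lies in $\Omega_{\min(2R,1)}(x)$, and (2.5) gives

$$\int_{\Omega_R(x_i)}e^2\le C(\kappa/\alpha)^2R^{4+d}.$$

For $R\ge H$, only marked balls contain such a point. Since $e=0$ almost everywhere on $\{\rho=0\}$, summation yields $\|e\|_{L^2}\le C\kappa Z/\alpha$ with

$$Z^2=\sum_{R\in\mathcal R,\,R<H}R^4+\sum_{R\in\mathcal R,\,R\ge H}n_RR^{4+d}.$$

Moreover, $\mathbb EZ^2\le C\sum_{R\in\mathcal R}R^4e^{-c(R/H)^d}\le CH^4$.

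(ii) For a large constant $C_4$, we have $\sum_{R\ge C_4\hat H}\mathbb En_R\le CH^2$. Outside an event of this probability, $\rho\le C_4\hat H$. Now apply (2.5) and (2.6). □

For the model problem, the $L^2$ rate is sharp in both $N$ and $1-r$. The $L^\infty$ rate is sharp for fixed $r\in(0,1)$.

**Theorem 4.3** (lower bound). *Consider (1.2) with constant $f$ and $u_0=0$. Let $\gamma<(u_b-u_a)/2$, $M>0$ and $r\ge r_0>0$, and let $H$ be sufficiently small. Then every estimator $\hat u$ based on $y^\delta$ satisfies*

$$\sup\mathbb E\|\hat u-u^\dagger\|_{L^2}^2\ge cH^{2s},\qquad\sup\mathbb E\|\hat u-u^\dagger\|_{L^\infty}\ge c\hat H^s.$$

*The suprema run over all $u^\dagger$ satisfying (A2) and (A3) and all noise distributions satisfying (A4). The constants may depend on $r_0$.*

*Proof.* For small $R\ge h$, choose $n\ge cR^{-d}$ balls $B_R(x_k)\subset\Omega$ at mutual distance greater than $h$. Fix a nonzero function $0\le\phi\in C_c^\infty(B_1)$, and set $\phi_k=\epsilon R^{s+2}\phi((\cdot-x_k)/R)$. With $\bar u=(u_a+u_b)/2$ and $\bar y=f/\bar u$, define for $\tau\in\{0,1\}^n$

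$$y_\tau=\bar y+\sum_k\tau_k\phi_k,\qquad u_\tau=\frac{f+\Delta y_\tau}{y_\tau}.$$

Then $S(u_\tau)=y_\tau$. The derivatives of order $j\le2$ of $z_\tau-\bar u/\bar y$, where $z_\tau=u_\tau/y_\tau$, are bounded by $C\epsilon R^{s-j}$. So (A2) and (A3) hold for a small fixed $\epsilon$: in (A3), use $z_\tau$ itself at scales below $R$ and the constant $\bar u/\bar y$ at larger scales.

On $B_R(x_k)$ the function $u_\tau$ depends only on $\tau_k$, and its two versions have squared $L^2$ distance at least $cR^{2s+d}$. Let $\hat\tau_k$ select the version closer to $\hat u$. If $\hat\tau_k\ne\tau_k$, the squared $L^2$ error on this ball is at least $cR^{2s+d}$, and the $L^\infty$ error is at least $cR^s$.

On each cell $K_j$ meeting $B_R(x_k)$, let the data be $\bar y+T_j\phi_k$. Here the $T_j$ are independent given $\tau$. With $\beta=\min(\kappa,r/2)$, they take the values $-1,0,1,2$ with probabilities

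$$\big(\tfrac r2,\ \kappa,\ \beta,\ \tfrac r2-\beta\big)\ \text{ if }\tau_k=0,\qquad\big(\tfrac r2-\beta,\ \beta,\ \kappa,\ \tfrac r2\big)\ \text{ if }\tau_k=1.$$

Let $\zeta_j\in\{-1,0,1\}$ be the sign of $T_j-\tau_k$. On all other cells take $\xi=0$ and independent $\zeta_j$ with the required law. Then (A4) holds.

The Hellinger affinity of the two laws of $T_j$ is $\sqrt{r(r-2\beta)}+2\sqrt{\kappa\beta}$. It is at least $1-3\kappa^2$ for $\kappa\le1/3$, and at least $\sqrt{2r_0/3}$ otherwise. In both cases it is at least $e^{-C\kappa^2}$. At most $C(R/h)^d$ cells meet one ball, so the affinity for that ball is at least $e^{-C(R/H)^d}$.

As in Assouad's method [19, Ch. 2], let $\tau$ be uniformly distributed. The $n$ testing problems are then independent. Each has Bayes error at least a quarter of the squared affinity, hence at least $\pi_R=\frac14e^{-C(R/H)^d}$.

For $R=H$, the expected squared $L^2$ error is at least $cn\pi_RR^{2s+d}\ge cH^{2s}$. For $R=c_1\hat H$ with small $c_1$, we have $\pi_R\ge H^{1/2}/4$. Therefore $\mathbb P(\hat\tau=\tau)\le(1-\pi_R)^n\le1/2$ for small $H$, which gives the $L^\infty$ bound. □

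### 4.2. Uniqueness, outlier detection and the balancing principle

For $s=2$, the optimal parameter does not depend on $N$. We now fix $r\in(0,1)$ and let $h\to0$.

**Theorem 4.4.** *Assume (A1)–(A4) with $s=2$, and fix $0<\alpha\le\alpha_1\kappa$.*

*(i) For distributed data, $\mathbb E|\{\rho=0\}|\ge c_r|\Omega|$, with $c_r>0$ independent of $h$. Every reconstruction equals $u^\dagger$ almost everywhere on this set.*

*(ii) For distributed data and $g,b$ affine in $y$, problem $(\mathcal P)$ has exactly one stationary point with probability tending to one.*

*(iii) Suppose that $\xi$ is constant on each cell. Suppose also that, given $\zeta_j\neq0$, its value on $K_j$ has a density bounded uniformly in $j$ and $h$. Then, with probability tending to one, every reconstruction satisfies $\{|y-y^\delta|>N^{-7/6}\}=\{\zeta\neq0\}$, and $p=-\zeta$ holds $m$-almost everywhere on this set.*

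*Proof.* (i) Fix $x$. By the proof of Theorem 4.2, there is $L=L(r)\ge1$ such that, with probability at least $1/2$, all balls $\Omega_R(x)$ with $R\ge Lh$ are good.

At most $CL^d$ cells meet $\Omega_{Lh}(x)$. Setting their signs to zero can only increase $D$. Hence the probability above is still at least $1/2$ when we condition on these signs being zero. Under this condition, $D(\psi)=\|\psi\|_{L^1}$ for $\psi$ supported in a smaller ball, so the smaller balls are good by Lemma 2.4. Thus

$$\mathbb P(\rho(x)=0)\ge c_r:=\tfrac12\kappa^{CL^d}.$$

(ii) Let $G_x$ be the event that $\Omega_R(x)$ is good for all $R\le h^{1/2}$. It has probability at least $c_r$. These events are independent for points at mutual distance greater than $3h^{1/2}$.

Cover $\overline\Omega$ by finitely many balls of radius $\tau/2$, with $\tau$ from Proposition 3.3. The number of such separated points in each ball tends to infinity. So with probability tending to one, each ball contains a point $x$ for which $G_x$ occurs. Also $\rho\le C\hat H<h^{1/2}$ with probability tending to one, and then $\rho(x)=0$ at these points. Proposition 3.3 applies.

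(iii) By Theorem 4.2(ii) and $d\le3$, with probability tending to one,

$$\|v\|_{L^\infty}=O\big((\log N/N)^{4/d}\big)=o(N^{-7/6}).$$

The probability that $|\xi|\le2N^{-7/6}$ on some corrupted cell is $O(N^{-1/6})$. Both assertions follow from $y-y^\delta=v-\xi$. □

The balancing principle [7, 9] chooses $\alpha$ without knowledge of the noise level. With a weight $\sigma>1$, it iterates

$$\alpha^{(k+1)}=(\sigma-1)\frac{\|S(u^{(k)})-y^\delta\|_{L^1(m)}}{\frac12\|u^{(k)}-u_0\|_{L^2}^2}, \tag{4.1}$$

where $u^{(k)}$ is a reconstruction for $\alpha^{(k)}$.

**Corollary 4.5** (balancing principle). *Assume (A1)–(A4) with $s=2$, fixed $r$ and $u^\dagger\ne u_0$. Suppose that $\|\xi\|_{L^1(m)}\to\delta_*>0$ in probability, and that*

$$\alpha_*:=2(\sigma-1)\delta_*/\|u^\dagger-u_0\|_{L^2}^2<\alpha_1\kappa.$$

*Then for every fixed $\alpha^{(0)}\in(0,\alpha_1\kappa]$, in probability,*

$$\sup_{k\ge1}|\alpha^{(k)}-\alpha_*|\to0,\qquad\sup_{k\ge0}\|u^{(k)}-u^\dagger\|_{L^2}=O(N^{-2/d}).$$

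*Proof.* Choose a compact interval $J\subset(0,\alpha_1\kappa]$ that contains $\alpha^{(0)}$ and has $\alpha_*$ in its interior. By Theorem 4.2, $\|e\|_{L^2}=O(N^{-2/d})$ and $\|v\|_{L^\infty}\to0$ in probability, uniformly over all reconstructions with $\alpha\in J$. So the right-hand side of (4.1) converges to $\alpha_*$ uniformly on $J$. With probability tending to one, all iterates therefore stay in $J$. □

### 4.3. General operators

The $L^2$ estimate does not need a differential equation. In this subsection we drop (A1)–(A3) and let $\Omega=(0,1)^d$ with any $d$. Let $\mathcal X$ be a Hilbert space, whose norm is used in the penalty. Let $S:U\subset\mathcal X\to H^k(\Omega)$ with an integer $k>d/2$. As in [13], we assume a smoothing property and a variational source condition: for some $\beta>0$, some $\Phi:[0,\infty)\to[0,\infty)$ and all $u\in U$,

$$\begin{aligned}\|S(u)-y^\dagger\|_{H^k}&\le C\|u-u^\dagger\|_{\mathcal X},\\ \langle u^\dagger-u_0,u^\dagger-u\rangle_{\mathcal X}&\le\tfrac{1-\beta}2\|u-u^\dagger\|_{\mathcal X}^2+\Phi\big(\|S(u)-y^\dagger\|_{L^1}\big).\end{aligned} \tag{4.2}$$

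**Theorem 4.6.** *Assume (A4) and (4.2), and fix $\epsilon\in(0,1)$. There is a function $Z$ of the signs, with $\mathbb EZ^2\le CH^{2k}$, such that the following holds with probability at least $1-Ce^{-cH^{-d}}$. For all $\alpha>0$, every global minimizer satisfies*

$$\beta\|u-u^\dagger\|_{\mathcal X}^2\le C\Big(\frac{\kappa Z}\alpha\Big)^2+4\sup_{t\ge0}\Big(\Phi(t)-(1-\epsilon)\frac\kappa\alpha t\Big).$$

*The constants may depend on $\epsilon$.*

*Proof.* Use nested dyadic partitions of $\overline\Omega$. Call a cube $Q$ of side $R$ *regular* if $R\ge H$ and

$$D(\psi1_Q)\ge(1-\epsilon)\kappa\|\psi\|_{L^1(Q)}-\kappa R^{k+d/2}|\psi|_{H^k(Q)}\quad\text{for all }\psi\in H^k(Q).$$

Equip the functions $\psi1_Q$ with the norm $\|\psi\|_Q^2=R^{-d}(\|\psi\|_{L^2(Q)}^2+R^{2k}|\psi|_{H^k(Q)}^2)$. Lemma 4.1 applies, because $H^k\subset C^{1/2}$ and the cells cut by $\partial Q$ have total measure at most $ChR^{d-1}$. By scaling and equivalence of norms,

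$$R^d\|\psi\|_Q\le C\big(\|\psi\|_{L^1(Q)}+R^{k+d/2}|\psi|_{H^k(Q)}\big).$$

Hence $Q$ fails to be regular with probability at most $Ce^{-c(R/H)^d}$.

If the unit cube is not regular, set $Z=0$. Otherwise, start from it and subdivide each cube whose children are all regular. This ends in a finite partition into regular cubes, each of which has a child that is not regular. Let $Z^2=\sum_QR_Q^{2k+d}$ over this partition. Summing over dyadic $R$ gives

$$\mathbb EZ^2\le C\sum_RR^{2k}e^{-c(R/H)^d}\le CH^{2k}.$$

Summing over the partition and using the Cauchy–Schwarz inequality gives

$$D(v)\ge(1-\epsilon)\kappa\|v\|_{L^1}-\kappa Z|v|_{H^k}.$$

Minimality, the second inequality in (2.2) and (4.2) yield $\frac\beta2\|e\|_{\mathcal X}^2\le\Phi(\|v\|_{L^1})-D(v)/\alpha$. The claim follows from $|v|_{H^k}\le C\|e\|_{\mathcal X}$ and Young's inequality. □

The source and nonlinearity conditions of [7, Thm. 2.2] imply the second line of (4.2) with $\Phi(t)=\|w\|_{L^\infty}t$. If the first line also holds, then for fixed $r$ every fixed $\alpha<(1-r)/\|w\|_{L^\infty}$ gives the rate $N^{-k/d}$ in probability.

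## 5. Conclusion

For the problems (1.1), the error of $L^1$ fitting is governed by a local noise scale that does not depend on the size of the outliers. With distributed data, the source condition and small $\alpha$, this scale vanishes outside a set whose measure is at most a multiple of that of the corrupted set, and recovery is exact there. For randomly signed outliers, the scale is typically of order at most $((1-r)^2N)^{-1/d}$. This gives optimal rates even though the noise level need not tend to zero.

It remains open whether the local estimate persists for the finite element discretization of [7]. It is also open what replaces it for the principal coefficient of an elliptic equation, which is not a local function of the state. A data-driven parameter choice that adapts to $s<2$ would be of interest as well.

## A. Verification of the assumptions for the model problem

For (1.2) we have $g=-f$ and $b=y$, both affine in $y$. By the maximum principle, $S(u)$ takes values in $I=[f_0/u_b,\,f_1/u_a]$. Thus (A1) holds with $b_0=f_0/u_b$ and $\lambda_0=u_a$.

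A non-affine example is the source problem $-\Delta y+y+y^3=u$. Here $b=-1$, $\lambda_0=1$ and $I=[-L,L]$ with $L=\max(|u_a|,|u_b|)$.

On a box, (A3) holds if the even periodic extension of $z^\dagger$ is of class $C^s$, read as $C^{0,1}$ for $s=1$ and $C^{1,1}$ for $s=2$. One takes for $z_R$ its convolution with a radial mollifier of width $R$.

## B. Cutoff functions and elliptic estimates

The following standard facts hold uniformly for $x\in\overline\Omega$ and $R\in(0,1]$. First, $|\Omega_R(x)|\ge cR^d$.

Second, there are $\Lambda=\Lambda(\Omega)>4$ and a cutoff $\varphi\in C^2(\overline\Omega)$ with

$$0\le\varphi\le1,\quad\partial_n\varphi=0,\quad\varphi=1\text{ on }\Omega_{R/\Lambda}(x),\quad\operatorname{supp}\varphi\subset\Omega_{R/2}(x),\quad|\nabla^j\varphi|\le CR^{-j}\ \ (j=1,2).$$

On a box, take a product of one-dimensional cutoffs, each constant near the endpoints of its interval. On a smooth domain, take a radial cutoff if $\operatorname{dist}(x,\partial\Omega)\ge3R/\Lambda$. Otherwise take

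$$\varphi=\chi\Big(\frac{|\Pi(\cdot)-\Pi(x)|}{cR}\Big)\,\chi\Big(\frac{\operatorname{dist}(\cdot,\partial\Omega)}{cR}\Big).$$

Here $\Pi$ is the nearest-point projection onto $\partial\Omega$, the smooth cutoff $\chi$ equals one on $[0,1]$ and zero on $[2,\infty)$, the constant $c$ is small, and $\Lambda$ is large compared with $1/c$.

Third, $H^2$ regularity for the Neumann problem, extension to $\mathbb R^d$ and the scaled embedding $H^2\subset C^{1/2}$ give

$$\|\psi\|_{L^\infty}+R^{1/2}[\psi]_{C^{1/2}}\le C\|\psi\|_{[R]}\qquad\text{for all }\psi\in Y. \tag{B.1}$$

Finally, for $\psi\in Y$ put $W=R^{-1}|\nabla\psi|+R^{-2}|\psi|$ and $V=R^{-d-2}\|\psi\|_{L^1(\Omega_R)}$. For every $\theta>0$,

$$R^{-d/2}\|W\|_{L^2(\Omega_{R/2})}+R^{-2}\|\psi\|_{L^\infty(\Omega_{R/2})}\le\theta R^{-d/2}\|\Delta\psi\|_{L^2(\Omega_R)}+C_\theta V, \tag{B.2}$$

$$\|W\|_{L^\infty(\Omega_{R/2})}\le\theta\|\Delta\psi\|_{L^\infty(\Omega_R)}+C_\theta V. \tag{B.3}$$

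To see this, cover $\Omega_{R/2}$ by boundedly many balls of radius $cR$ and rescale them to unit size. Near the boundary, reflect $\psi$ evenly, using normal coordinates in the smooth case. The Laplacian becomes a uniformly elliptic operator with Lipschitz leading coefficients and bounded lower-order coefficients. Apply the interior $W^{2,q}$ estimate [12, Thm. 9.11] with $q=2$ and $q=4$. Its lower-order term may be taken in $L^1$ by the usual interpolation argument. Ehrling's lemma for the embeddings $H^2\subset H^1\cap C^0$ and $W^{2,4}\subset C^1$, which are compact for $d\le3$, then gives (B.2) and (B.3).
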